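\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Edgeworth Expansions of Every Order for Bayesian Uncertainty Directed Trial Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Bayesian uncertainty directed design (BUD) randomizes each patient with probabilities proportional to a power $h$ of the expected information gains. Bonsaglio, Fortini, Ventz and Trippa proved that these probabilities are asymptotically normal in two-arm trials with outcomes from a natural exponential family with quadratic variance function.

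For the same models and any number of arms, we expand the joint law of the arm sizes and outcome totals after $t$ patients to every order, in total variation. The expansion runs in powers of $t^{-1/2}$ until order $t^{-2h-1/2}$. At that order other powers or logarithms can enter, and we show that both occur. We compute the first correction and obtain the optimal rate $t^{-1/2}$ in the central limit theorem. For exponential outcomes and $h>1/4$, we prove that the usual power formula has error $O(t^{-1})$. The expansion of the arm sizes extends to smooth models outside the exponential family.
\end{abstract}

\section{Introduction}

A clinical trial can be planned only if its error rates and the likely sizes of its arms are known in advance. Response adaptive randomization makes these quantities hard to compute, because every assignment depends on the earlier outcomes. Large sample approximations are an alternative to simulation, provided that their error is understood.

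BUDs were introduced by Ventz et al.\ \cite{ventz}. They favor the arms on which one more observation is expected to remove the most posterior uncertainty. Bonsaglio et al.\ \cite{bftv} studied two-arm BUDs for natural exponential families (NEFs) with quadratic variance function. Their main theorem states that the randomization probability is asymptotically normal. It gives no rate of convergence. For more arms, and outside the NEF, their results concern almost sure convergence.

First order theory for adaptive designs is well developed. Eisele and Woodroofe \cite{ew} and Hu and Zhang \cite{hz} proved central limit theorems for doubly adaptive biased coins. Recent multi-arm results, including functional limit theorems and Gaussian approximations, are in \cite{zhang,ydk}. To first order, a BUD in the NEF is a Hu--Zhang coin with exponent $2h$. Its multi-arm limiting covariance can therefore be read from \cite{hz}, and we do not claim it as new.

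Less is known beyond weak convergence. Heckman \cite{heckman} proved a local limit theorem for a two-arm coin that does not use the responses. Woodroofe \cite{woodroofe} obtained expansions for sequential designs after averaging over the parameter. Park and Yoshida \cite{py} obtained expansions for experiments with a fixed number of batches. Outside trial design, there are Edgeworth expansions and local limit theorems for Robbins--Monro procedures \cite{dippon,kmh} and for the elephant random walk \cite{mt}. We know of no earlier expansion of every order, in total variation, for the arm sizes and outcome totals of a design that responds to each outcome.

Theorem \ref{main} gives such an expansion for BUDs. Randomization probabilities, allocation proportions and the usual test statistics are functions of the arm sizes and outcome totals. The laws of all of them are thus approximated with an error smaller than any prescribed power of the sample size. Section 3 contains this theorem and its consequences for the result of \cite{bftv}. Section 4 gives examples, and Section 5 treats other outcome models. All proofs are in the Supplementary Material.

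\section{Trial Design}

There are $K\ge2$ arms, labelled $0,\dots,K-1$. Patient $t$ receives arm $A_t$ and has outcome $Y_t$. The successive outcomes on arm $a$ are i.i.d.\ with parameter $\theta_a$, independently across arms. Among the first $t$ patients, $N_{t,a}$ receive arm $a$, and their outcomes sum to $T_{t,a}$. We write $\hat p_t=N_t/t$.

The parameters have independent priors, and uncertainty is measured by the sum of their posterior variances. After $n$ outcomes on arm $a$, let $\Delta_{a,n}$ be the reduction of this sum expected, under the predictive distribution, from one more. It depends only on those $n$ outcomes. For a fixed $h>0$, the BUD assigns patient $t+1$ to arm $a$ with probability
\begin{equation}\label{rule}
p_{t,a}=\Delta_{a,N_{t,a}}^h\Big/\sum_{a'}\Delta_{a',N_{t,a'}}^h .
\end{equation}
Operating characteristics are computed at fixed true parameters $\theta=(\theta_a)$. Events indexed by $n$ hold \emph{with overwhelming probability} (w.o.p.) if their complements have probability $O(n^{-k})$ for every $k$. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_k$ is the $k$th moment norm.

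\subsection{Outcome distributions in the natural exponential family}

Suppose that arm $a$ follows an NEF with mean $\theta_a$ and variance
\[
\sigma_a^2=V_a(\theta_a)=v_{0,a}+v_{1,a}\theta_a+v_{2,a}\theta_a^2 .
\]
The family may depend on the arm. There are six types \cite{morris82}. The normal, gamma and generalized hyperbolic secant families have continuous densities on an interval. We take the binomial, Poisson and negative binomial families in their usual integer valued form.

The conjugate prior has a mean $y_{0,a}$ in the open mean domain and a prior sample size $n_{0,a}>\max(0,v_{2,a})$, so that its variance is finite. After $n$ outcomes with total $T$, the posterior mean is $\tilde y_{a,n}=(n_{0,a}y_{0,a}+T)/(n_{0,a}+n)$, and the posterior variance is $V_a(\tilde y_{a,n})/(n_{0,a}+n-v_{2,a})$ \cite{morris83}. The gain is the predictive variance divided by $(n_{0,a}+n+1)^2$, which gives
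\begin{equation}\label{gain}
\Delta_{a,n}=\frac{V_a(\tilde y_{a,n})}{(n_{0,a}+n+1)(n_{0,a}+n-v_{2,a})}.
\end{equation}
Most of our arguments use only two properties of the gains.
\begin{itemize}
\item[(A)] $\Delta_{a,n}\ge c(n+1)^{-C}$ for all $n\ge0$.
\item[(B$_L$)] There are a centered vector $\xi_a=\xi_a(Y)$ with all moments finite, and a function $g_a$ that is smooth near the origin with $g_a(0,0)=\sigma_a^2>0$, such that w.o.p.
\[
|n^2\Delta_{a,n}-g_a(\bar\xi_{a,n},1/n)|\le n^{-L}.
\]
Here $\bar\xi_{a,n}$ is the average of $\xi_a$ over the first $n$ outcomes on arm $a$.
\end{itemize}
The gain \eqref{gain} satisfies (A), because $\tilde y_{a,n}$ stays at distance at least $c/(n+1)$ from the zeros of $V_a$. It satisfies (B$_L$) for every $L$, with $\xi_a=Y-\theta_a$ and no error term.

\section{Asymptotic properties}

Define
\[
\rho_a=\frac{\sigma_a^{2h/(2h+1)}}{\sum_{a'}\sigma_{a'}^{2h/(2h+1)}},\qquad
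Q=I-\rho\mathbf 1',\qquad
\kappa_a=\tfrac12\nabla_x\log g_a(x,0)\big|_{x=0}.
\]
In the NEF, $\kappa_a=V_a'(\theta_a)/(2\sigma_a^2)$. We work in the coordinates
\[
M_{t,a}=\sum_{i\le t}1(A_i=a)\,\xi_a(Y_i),\qquad
R_t=N_t-t\rho-Q\,(\kappa_a\cdot M_{t,a})_a ,
\]
and put $X_t=(R_{t,1},\dots,R_{t,K-1},M_t)$ and $Z_t=X_t/\sqrt t$. A value of $Z_t$ is written $z=(r_1,\dots,r_{K-1},x)$. We set $r=r(z)=(r_0,\dots,r_{K-1})$, where $r_0=-\sum_{a\ge1}r_a$.

\begin{proposition}\label{moments}
Assume (A) and (B$_L$) for an integer $L\ge1$. Then, for every $k$:
\begin{itemize}
\item[(i)] $\sup_t\|Z_t\|_k<\infty$.
\item[(ii)] $\|p_t-\pi(X_t/t,1/t)\|_k=O(t^{-L})$. Here $\pi$ is a polynomial map whose components sum to one, and $\pi(\eps z,\eps^2)=\rho-2h\eps r+O(\eps^2)$ for each $z$.
\end{itemize}
\end{proposition}

The increment $X_t-X_{t-1}$ is a fixed function of $(A_t,Y_t)$. Let $\zeta$ be this increment when the arm $A$ is drawn from $\rho$. It has mean zero, and we call its covariance $\Gamma$. Put
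\[
b=2h+\tfrac12,\qquad \cB=\{i/2+jb:\ i,j=0,1,2,\dots\}.
\]
Let $B$ be the diagonal matrix with entry $b$ on the $R$ coordinates and $1/2$ on the $M$ coordinates. For a multi-index $\alpha$, let $b_\alpha=\sum_i\alpha_iB_{ii}\in\cB$. Finally, let
\[
\Omega=\int_0^\infty e^{-sB}\Gamma e^{-sB}ds,\quad\text{that is,}\quad
\Omega_{ij}=\frac{\Gamma_{ij}}{B_{ii}+B_{jj}},
\]
and let $G\sim\mathcal N(0,\Omega)$, with characteristic function $\hat\phi$.

Two lemmas control the low and the high frequencies of the law of $Z_t$. For smooth functions $F_t(u)$, we write $F_t=\cO(t^{-m})$ if, for each $\alpha$, there is $C$ such that $|\partial^\alpha F_t(u)|\le Ct^{-m}(1+|u|)^C$ for all $t\ge1$ and all $u$. A \emph{finite expansion} is a finite linear combination of functions $t^{-\beta}(\log t)^ku^\alpha\hat\phi(u)$, with $\beta\in\cB$ and integers $k\ge0$.

\begin{lemma}\label{low}
Assume (A) and (B$_L$) with $L>b+4$. For every $0<m<L-1$, the function $\varphi_t(u)=Ee^{iu\cdot Z_t}$ is a finite expansion plus $\cO(t^{-m})$. The term with $\beta=0$ is $\hat\phi$, and the terms with $\beta<b$ contain no logarithm.
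\end{lemma}

The second lemma says that the law of any sum over patients has, up to a small error, a long i.i.d.\ sum as a convolution factor.

\begin{lemma}\label{high}
Assume (A) and (B$_L$). Let $S_t=\sum_{i\le t}f(A_i,Y_i)$ for a vector valued $f$, and let $\nu$ be the law of $f(A,Y)$ when $A\sim\rho$. Fix $\delta\in(0,1/2)$ and put $\ell=\lfloor t^{1-\delta}\rfloor$. There are signed measures $\varrho_t$, of total variation $O(t^C)$, such that
\[
\|P(S_t\in\cdot\,)-\varrho_t*\nu^{*\ell}\|_{TV}=O(t^{1-L}).
\]
\end{lemma}

In the NEF, the state of the trial is
\[
S_t=(N_{t,1},\dots,N_{t,K-1},T_{t,0},\dots,T_{t,K-1}).
\]
It takes values in a product $\mathbb G$ of $d=2K-1$ factors, each equal to $\mathbb Z$ or $\mathbb R$. Let $ds$ be the corresponding product of counting and Lebesgue measures, and let $\mu=((\rho_a)_{a\ge1},(\rho_a\theta_a)_{a\ge0})$. Then $Z_t=z_t(S_t)$, where $z_t(s)=J(s-t\mu)/\sqrt t$. The matrix $J$ is a product of two shears, so $\det J=1$. The matrices $\Gamma$ and $\Omega$ are positive definite, and we write $\phi_\Omega$ for the density of $G$.

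\begin{theorem}\label{main}
Consider a BUD as in Section 2.1, with any $K\ge2$ and $h>0$. There are polynomials $P_\beta$, $\beta\in\cB$, with $P_0=1$, such that for every $m>0$
\begin{equation}\label{expansion}
\sup_{D}\left|P(S_t\in D)-t^{-d/2}\int_D\phi_\Omega(z_t(s))
\sum_{\beta\in\cB,\ \beta\le m}t^{-\beta}P_\beta(z_t(s),\log t)\,ds\right|=o(t^{-m}),
\end{equation}
where $D$ ranges over all Borel subsets of $\mathbb G$. The bound is uniform for $\theta$ in compact sets. If $\beta<2h+1/2$, then $2\beta$ is an integer and $P_\beta$ does not depend on $\log t$. The same polynomials give the expansions of all moments of $Z_t$.
\end{theorem}

To write down the first correction, define
\begin{align*}
q_a(z)&=\frac{(1+2h)r_a^2}{2\rho_a}-r_a\sum_{a'}\kappa_{a'}x_{a'}
+\Big(\frac{v_{2,a}}{\sigma_a^2}-3\kappa_a^2\Big)\frac{x_a^2}{2\rho_a},\\
q_a^0&=\kappa_an_{0,a}(y_{0,a}-\theta_a)-n_{0,a}-\tfrac12(1-v_{2,a}),
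\end{align*}
the vector $\mathfrak m=Q\{q^0+Eq(G)\}$, and the cubic form
\[
\sum_{|\alpha|=3}\mathcal C_\alpha u^\alpha=\tfrac16E(u\cdot\zeta)^3
-h\sum_{a\ge0}r_a(\Omega u)E[(u\cdot\zeta)^2\mid A=a]
+2h\sum_{a=1}^{K-1}u_a\,(Qq(\Omega u))_a .
\]

\begin{proposition}\label{first}
In Theorem \ref{main},
\[
P_{1/2}\,\phi_\Omega=-\sum_{a=1}^{K-1}\mathfrak m_a\,\partial_{r_a}\phi_\Omega
-\sum_{|\alpha|=3}\frac{\mathcal C_\alpha}{b_\alpha-1/2}\,\partial^\alpha\phi_\Omega .
\]
In particular, $EN_t=t\rho+\mathfrak m+o(1)$.
\end{proposition}

We now return to the central limit theorem. Let $\omega_a=\Var(\kappa_a\cdot\xi_a)$, which equals $V_a'(\theta_a)^2/(4\sigma_a^2)$ in the NEF. Put $\Lambda=\diag(\rho)-\rho\rho'$, $\Xi=Q\diag(\rho_a\omega_a)Q'$, and
\begin{equation}\label{cov}
\Omega_p=\frac{4h^2}{1+4h}(\Lambda+\Xi),\qquad
\Omega_N=\frac{\Lambda}{1+4h}+\frac{8h^2\,\Xi}{(1+2h)(1+4h)} .
\end{equation}

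\begin{corollary}\label{be}
Under the assumptions of Theorem \ref{main},
\[
\sup_{D\ \mathrm{convex}}\big|P(\sqrt t\,(p_t-\rho)\in D)-\mathcal N(0,\Omega_p)(D)\big|=O(t^{-1/2}).
\]
The same bound holds for $\hat p_t$, with $\Omega_N$. The rate is optimal for $\hat p_t$ in every model, and for $p_t$ in the two-arm normal model.
\end{corollary}

For $K=2$, the diagonal entry of $\Omega_p$ is the variance in Theorem 1 of \cite{bftv}. The diagonal entry of $\Omega_N$ agrees with the formula of \cite{hz}, and is smaller by $2\Xi_{11}/(1+2h)$ than the variance in Corollary 2 of \cite{bftv}. The proof of that corollary omits the limiting covariances between the randomization probability and the posterior means.

If one arm has continuous outcomes, the lattice disappears from the expansions of smooth statistics.

\begin{corollary}\label{smooth}
Under the assumptions of Theorem \ref{main}, let $W_t=\sqrt t\{w(S_t/t,1/t)-w(\mu,0)\}$, where $w$ is real and smooth near $(\mu,0)$. Suppose that its derivative at $(\mu,0)$ with respect to the outcome total of some continuous arm is nonzero. Then, for every $m$, the law of $W_t$ is within $o(t^{-m})$ in total variation of a centered normal density multiplied by
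\[
1+\sum_{\beta\in\cB,\ 0<\beta\le m}t^{-\beta}P^W_\beta(\cdot,\log t).
\]
The $P^W_\beta$ are polynomials, free of $\log t$ for $\beta<b$. The bound is uniform on compact sets of $\theta$ on which the hypotheses hold.
\end{corollary}

\section{Applications and examples}

\noindent\emph{Binary outcomes.}
Here $\mathbb G=\mathbb Z^{2K-1}$. The rejection probability of any test based on the final counts is approximated, to any order, by summing the density in \eqref{expansion} over the rejection region. We have $\omega_a=(1-2\theta_a)^2/\{4\theta_a(1-\theta_a)\}$. For $\theta=(0.2,0.4)$ and $h=5$, formula \eqref{cov} gives the limiting allocation variance $0.082$, in place of the value $0.097$ used in \cite{bftv}.

\medskip\noindent\emph{Time-to-event outcomes.}
For exponential outcomes, $\kappa_a=1/\theta_a\ne0$. No entry of $Q$ vanishes, so Corollary \ref{smooth} applies to $\sqrt t(p_{t,a}-\rho_a)$. Each randomization probability therefore has a smooth Edgeworth expansion of every order.

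\medskip\noindent\emph{Continuous outcomes.}
Take two normal arms with known variances, so that $\kappa_a=0$. Put $\tau^2=\rho_0\rho_1/(1+4h)$ and $y=(n-t\rho_1)/(\tau\sqrt t)$, and let $\phi$ be the standard normal density. Proposition \ref{first} approximates $P(N_{t,1}=n)$ by
\[
\frac{\phi(y)}{\tau\sqrt t}\left\{1+\frac1{\sqrt t}\Big(\frac{k_1y}{\tau}+\frac{k_3(y^3-3y)}{6\tau^3}\Big)\right\},
\]
where
\[
k_1=\rho_1n_{0,0}-\rho_0n_{0,1}+\frac{h(\rho_1-\rho_0)}{1+4h},\qquad
k_3=\frac{\rho_0\rho_1(\rho_0-\rho_1)(1+8h+4h^2)}{(1+6h)(1+4h)^2}.
\]
For $h>1/4$, the absolute errors sum over $n$ to $O(t^{-1})$. This model also shows that the threshold $2h+1/2$ in Theorem \ref{main} is sharp.

\begin{proposition}\label{sharp}
Take two normal arms with $n_{0,0}=1$ and $n_{0,1}=2$.
\begin{itemize}
\item[(i)] If $\sigma_0=\sigma_1$ and $4h$ is not an integer, then $P_b\ne0$, although $2b$ is not an integer.
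\item[(ii)] If $\sigma_0\ne\sigma_1$ and $h=1/2$, then $P_b$ depends on $\log t$.
\end{itemize}
\end{proposition}

\noindent\emph{Power analysis.}
The Wald statistic of \cite{bftv} is $\sqrt t\,w(\hat\theta_t)$, where $\hat\theta_{t,a}=T_{t,a}/N_{t,a}$ and
\[
w(\theta)=(\theta_1-\theta_0)\big/\big(\sigma_0^2/\rho_0+\sigma_1^2/\rho_1\big)^{1/2}.
\]
Here $\sigma_a$ and $\rho_a$ are regarded as functions of $\theta$, and we set the statistic to zero if an arm is empty. The normal approximation to its power can be more accurate than a Berry--Esseen bound would suggest.

\begin{proposition}\label{power}
For two exponential arms, $h>1/4$ and any fixed critical value $z_*$,
\[
P\big(\sqrt t\,w(\hat\theta_t)>z_*\big)=\Phi\big(\sqrt t\,w(\theta)-z_*\big)+O(t^{-1}),
\]
uniformly for $\theta$ in compact subsets of $(0,\infty)^2$. The two priors need not be equal.
\end{proposition}

\section{Expansions beyond the NEF}

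For the arm sizes alone, neither conjugacy nor a sufficient statistic is needed.

\begin{lemma}\label{laplace}
Let the parameter of arm $a$ range over a compact interval $\Theta$, with the true value $\theta_a$ in its interior. Let the outcomes have densities $f_\theta$ with respect to a finite measure. Suppose that
\begin{itemize}
\item[(i)] $f_\theta(y)$ is bounded away from zero, and it and each of its $\theta$-derivatives are bounded;
\item[(ii)] the prior has a smooth positive density on $\Theta$;
\item[(iii)] $\frac{d}{d\theta}E_\theta\psi(Y)>0$ on $\Theta$ for some bounded function $\psi$.
\end{itemize}
Then (A) holds, and (B$_L$) holds for every $L$, with
\[
\sigma_a^2=\frac1{I(\theta_a)},\qquad \omega_a=\frac{I'(\theta_a)^2}{4I(\theta_a)^3}+\gamma_a^2 .
\]
Here $I$ is the Fisher information, and $\gamma_a$ is Efron's statistical curvature \cite{efron} at $\theta_a$.
\end{lemma}

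\begin{theorem}\label{general}
Consider any design of the form \eqref{rule} that satisfies (A), and (B$_L$) for every $L$. Then the law of $(N_{t,1},\dots,N_{t,K-1})$ has an expansion of the form \eqref{expansion} for every $m$, with no logarithms for $\beta<b$. In it, $\mathbb G=\mathbb Z^{K-1}$, $d=K-1$, $z_t(s)=(s_a-t\rho_a)_{a\ge1}/\sqrt t$, and $\Omega$ is replaced by the corresponding block of $\Omega_N$. Moreover, $\sqrt t(p_t-\rho)$ converges in law to $\mathcal N(0,\Omega_p)$.
\end{theorem}

By Lemma \ref{laplace} and \eqref{cov}, curvature of the outcome model adds to the variability of both the allocation and the randomization probabilities.

\section{Discussion}

The normal approximation for a BUD is the first term of a complete expansion. The argument also applies to other designs in which each arm has its own index. For example, the Hu--Zhang coin that targets Neyman allocation with the estimates $\tilde y_{a,n}$ has the form \eqref{rule}, with $\Delta_{a,n}=V_a(\tilde y_{a,n})^{1+1/(2h)}/\max(n,1)^2$. This index satisfies (A) and (B$_L$).

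The results have some limits. The constants depend on $h$, so the myopic limit $h\to\infty$ is not covered. Proposition \ref{moments} uses the additivity of the uncertainty measure over arms. From order $t^{-2h-1/2}$ on, the coefficients involve constants that we obtain as convergent series, not in closed form. We have not studied numerical accuracy at particular sample sizes.

\section{Supplementary Material}

Throughout, $\eps=t^{-1/2}$. A quantity is \emph{negligible} if it is $O(t^{-k})$ for every $k$.

\begin{proof}[Proof of Proposition \ref{moments}]
(i) We use Rubin's exponential embedding \cite{davis}. Take i.i.d.\ standard exponential variables $\mathcal E_{a,j}$, independent of the outcomes, and put
\[
H_{a,n}=\sum_{j=0}^{n-1}\mathcal E_{a,j}\Delta_{a,j}^{-h}.
\]
Condition on the outcome sequences of all arms. By lack of memory, the arm labels of the points $H_{a,n}$, $n\ge1$, read in increasing order, follow the rule \eqref{rule}. We take them as $A_1,A_2,\dots$.

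By (B$_L$), w.o.p.
\[
|\Delta_{a,j}^{-h}-\sigma_a^{-2h}j^{2h}|\le Cj^{2h}(|\bar\xi_{a,j}|+1/j).
\]
By (A), the left side is always bounded by a polynomial in $j$. Its $k$th moment norm is therefore $O(j^{2h-1/2})$. The inequalities of Minkowski and Rosenthal give
\begin{equation}\label{clock}
\|H_{a,n}-c_*(n/\rho_a)^{2h+1}\|_k=O(n^{2h+1/2}),
\end{equation}
where $c_*=\sigma_a^{-2h}\rho_a^{2h+1}/(2h+1)$ does not depend on $a$.

Suppose that $N_{t,a}\ge t\rho_a+y$, with $2/\min_{a'}\rho_{a'}\le y\le t$. Some arm $a'$ then has $N_{t,a'}<t\rho_{a'}$. Hence $H_{a,n}<H_{a',n'}$ for $n=\lceil t\rho_a+y\rceil$ and $n'=\lceil t\rho_{a'}\rceil$. The centering of $H_{a,n}$ in \eqref{clock} exceeds that of $H_{a',n'}$ by at least $ct^{2h}y$. By Markov's inequality, the event has probability at most $C(\sqrt t/y)^k$. The deviations $N_{t,a}-t\rho_a$ sum to zero, so the same bound holds for lower tails. Thus $(N_t-t\rho)/\sqrt t$ has bounded moments of every order. So does $M_t/\sqrt t$, by Burkholder's inequality.

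(ii) W.o.p., $|X_t/t|\le t^{-1/3}$ and the inequality in (B$_L$) holds for all $n\in[t\rho_a/2,t]$. On this event, $p_t$ is within $O(t^{-L})$ of a smooth function of $(X_t/t,1/t)$ whose components sum to one. Let $\pi$ be its Taylor polynomial of degree $3L$. The complementary event contributes negligibly to the norm, by (i).

At $Z_t=z$, put $\bar x=\sum_a\kappa_a\cdot x_a$. Then $N_{t,a}/t=\rho_a+\eps(r_a+\kappa_a\cdot x_a-\rho_a\bar x)$, so
\[
\tfrac12\log\Delta_{a,N_{t,a}}=\log\frac{\sigma_a}{t\rho_a}+\eps(\bar x-r_a/\rho_a)+O(\eps^2).
\]
Since $(\sigma_a/\rho_a)^{2h}\propto\rho_a$ and $\sum_ar_a=0$, normalization gives the stated linear term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{low}]
The argument is a discrete version of the Frobenius method at a regular singular point. Consider the Ornstein--Uhlenbeck semigroup in Fourier variables,
\[
(U_\tau F)(u)=\frac{\hat\phi(u)}{\hat\phi(e^{-\tau B}u)}F(e^{-\tau B}u),\qquad \tau\ge0 .
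\]
Its multiplier is $\exp(-u'\Omega_\tau u/2)$, where $0\le\Omega_\tau=\int_0^\tau e^{-sB}\Gamma e^{-sB}ds\le\Omega$. Each derivative of the multiplier is thus polynomially bounded, uniformly in $\tau$. Also, $U_\tau(u^\alpha\hat\phi)=e^{-\tau b_\alpha}u^\alpha\hat\phi$. Put $\tau_t=\log(1+1/t)$ and $\mathcal DF_t=F_{t+1}-U_{\tau_t}F_t$.

\medskip\noindent\emph{STEP 1: One patient.}
We show that there are differential operators $\mathcal L_j$ with polynomial coefficients such that
\begin{equation}\label{step}
\mathcal D\varphi_t=\sum_{j=3}^{2L-1}t^{-j/2}\mathcal L_j\varphi_t+\cO(t^{-L}).
\end{equation}
Let $\chi_a(u)=E[e^{iu\cdot\zeta}\mid A=a]$. By Proposition \ref{moments}, $\mathcal D\varphi_t=E[e^{iu\cdot Z_t}(\Psi_1-\Psi_2)]+\cO(t^{-L})$, where the following functions are evaluated at $z=Z_t$:
\begin{align*}
\Psi_1&=\exp\{i((1+\eps^2)^{-1/2}-1)u\cdot z\}\sum_a\pi_a(\eps z,\eps^2)\,\chi_a\big(\eps u/\sqrt{1+\eps^2}\big),\\
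\Psi_2&=\exp\{-\tfrac12u'\Omega_{\tau}u+i(e^{-\tau B}u-u)\cdot z\},\qquad\tau=\log(1+\eps^2).
\end{align*}
All their derivatives in $(\eps,u)$ are polynomially bounded in $(u,z)$, uniformly for $\eps\in[0,1]$. Their Taylor coefficients at $\eps=0$ are polynomials in $(u,z)$. The vector $\sum_a\pi_aE[\zeta\mid A=a]$ has $R$ coordinates $\pi_a-\rho_a=-2h\eps r_a+O(\eps^2)$, and its $M$ coordinates vanish. Hence both Taylor series begin with
\[
1-\eps^2\big(\tfrac12u'\Gamma u+iu'Bz\big).
\]
Expand to order $\eps^{2L-1}$ and bound the remainder by Proposition \ref{moments}(i). Multiplication by $Z_t$ under the expectation acts on $\varphi_t$ as $-i\nabla$. This gives \eqref{step}.

\medskip\noindent\emph{STEP 2: Particular solutions.}
For every finite expansion $H_t$ and every $m$, there is a finite expansion $F_t$ with $\mathcal DF_t=t^{-1}H_t+\cO(t^{-1-m})$. Indeed, for a polynomial $f$, Taylor's formula gives
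\begin{equation}\label{euler}
\mathcal D\{t^{-\beta}f(\log t)u^\alpha\hat\phi\}
=t^{-\beta-1}\{f'+(b_\alpha-\beta)f\}(\log t)\,u^\alpha\hat\phi+\cdots.
\end{equation}
The omitted terms have the same form, with $\beta$ increased by positive integers, up to a remainder of any desired order. The map $f\mapsto f'+(b_\alpha-\beta)f$ is onto the space of polynomials. We can therefore match terms successively, in increasing order of $\beta$. Only finitely many steps are needed, since $\cB$ is locally finite.

\medskip\noindent\emph{STEP 3: Stability.}
Let $m>0$ with $m\notin\cB$. Suppose that $D_1$ has polynomially bounded derivatives and that $\mathcal DD_t=\cO(t^{-1-m})$. We claim that $D_t$ is a linear combination of the functions $t^{-b_\alpha}u^\alpha\hat\phi$ with $b_\alpha<m$, plus $\cO(t^{-m})$.

Set $\Theta_1=D_1$ and $\Theta_{s+1}=\mathcal DD_s$. Then
\[
D_t=\sum_{s=1}^tU_{\log(t/s)}\Theta_s .
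\]
Fix an integer $k>2m$. Using the Taylor polynomial of $\Theta_s/\hat\phi$ at zero, write
\[
\Theta_s=\hat\phi\sum_{|\alpha|<k}c_{s,\alpha}u^\alpha+\tilde\Theta_s .
\]
Here $c_{s,\alpha}=O(s^{-1-m})$, $\tilde\Theta_s=\cO(s^{-1-m})$, and the derivatives of $\tilde\Theta_s$ of order less than $k$ vanish at zero. Consequently,
\[
|\partial^\alpha\tilde\Theta_s(v)|\le Cs^{-1-m}|v|^{(k-|\alpha|)_+}(1+|v|)^C .
\]
Since $\|e^{-\tau B}\|\le e^{-\tau/2}$, the chain rule bounds each derivative of $U_{\log(t/s)}\tilde\Theta_s$ by $Cs^{-1-m}(s/t)^{k/2}(1+|u|)^C$. These terms sum to $\cO(t^{-m})$.

The coefficient of $u^\alpha\hat\phi$ in the remaining sum is $t^{-b_\alpha}\sum_{s\le t}s^{b_\alpha}c_{s,\alpha}$. If $b_\alpha>m$, it is $O(t^{-m})$. If $b_\alpha<m$, the series converges, and the coefficient is $t^{-b_\alpha}\sum_{s=1}^\infty s^{b_\alpha}c_{s,\alpha}+O(t^{-m})$. This proves the claim.

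\medskip\noindent\emph{STEP 4: Induction.}
By Proposition \ref{moments}(i), $\varphi_t=\cO(1)$. Suppose that $\varphi_t$ is a finite expansion plus $\cO(t^{-m})$, and choose $m'\notin\cB$ with $m<m'\le\min(m+1/2,L-1)$. The operators $\mathcal L_j$ preserve finite expansions and $\cO$ bounds. Hence \eqref{step} gives $\mathcal D\varphi_t=t^{-1}H_t+\cO(t^{-1-m'})$ for a finite expansion $H_t$. Take $F_t$ from Step 2 and apply Step 3 to $\varphi_t-F_t$. This gives the assertion with $m'$, and iteration reaches every $m<L-1$.

In the first round, $H_t=F_t=0$ and $m'<1/2$. The leading term is then a multiple of $\hat\phi$, and it equals $\hat\phi$ because $\varphi_t(0)=1$. Terms of order $\beta<m$ are unique, since the functions $t^{-\beta}(\log t)^k$ form an asymptotic scale.

\medskip\noindent\emph{STEP 5: No logarithms before order $b$.}
Take $m>b+1$. Suppose that the smallest exponent $\beta$ carrying a logarithm is less than $b$. Let $t^{-\beta}(\log t)^k\hat P(u)\hat\phi(u)$ be its term with the largest $k\ge1$ and $\hat P\ne0$.

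Compare the coefficients of $t^{-\beta-1}(\log t)^k$ in \eqref{step}. The right side contributes nothing, by minimality of $\beta$. By \eqref{euler}, $\hat P$ contains only monomials $u^\alpha$ with $b_\alpha=\beta$. Since $\beta<b$, they involve only the $M$ coordinates.

For small $v$, Wald's exponential martingale gives
\[
E\exp\Big\{i\eps v\cdot M_t-\sum_aN_{t,a}\log Ee^{i\eps v_a\cdot\xi_a}\Big\}=1 .
\]
Differentiate at $v=0$ according to one of these multi-indices $\alpha\neq0$. Since $N_t-t\rho$ is $\sqrt t$ times a linear function of $Z_t$, we obtain a finite identity $\sum_{j\ge0}t^{-j/2}Ef_j(Z_t)=0$. The $f_j$ are polynomials, and
\[
f_0(z)=\partial_v^\alpha\{e^{iv\cdot x}/\hat\phi(0,v)\}\big|_{v=0}.
\]
Now expand $Ef_j(Z_t)=f_j(-i\nabla)\varphi_t(0)$. By minimality of $\beta$, only $j=0$ contributes to the coefficient of $t^{-\beta}(\log t)^k$, and its contribution is $\partial^\alpha\hat P(0)$. Thus every coefficient of $\hat P$ vanishes, a contradiction.
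\end{proof}

\begin{proof}[Proof of Lemma \ref{high}]
Take $t$ large and put $s_0=t-2\ell\ge t/2$. Let $\tilde P$ be the law of the trial that follows \eqref{rule} up to patient $s_0$ and then randomizes with the fixed probabilities $\rho$. For $s_0\le s<t$, define
\[
\eta_{s+1}=\frac{\pi_{A_{s+1}}(X_s/s,1/s)}{\rho_{A_{s+1}}}-1,\qquad
\eta^*_{s+1}=\eta_{s+1}1(|X_s|\le t^{1/2+\delta/4}).
\]
Under $\tilde P$, the $\eta^*_s$ are martingale differences bounded by $\bar\eta=Ct^{-1/2+\delta/4}$.

The product $\prod_{s_0<s\le t}(1+\eta^*_s)$ is the density, relative to $\tilde P$, of the law $P^*$ of another trial. After patient $s_0$, that trial randomizes with $\pi(X_s/s,1/s)$ when the indicator equals one, and with $\rho$ otherwise. Couple it with the original trial, one assignment at a time. Proposition \ref{moments} gives $\|P-P^*\|_{TV}=O(t^{1-L})$.

We truncate this density, as one truncates the chaos expansion of an exponential martingale. Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial, and put
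\[
\Pi_s^{(k)}=\sum_{j\ge k}\mathsf e_j(\eta^*_{s_0+1},\dots,\eta^*_s).
\]
The density is $\Pi_t^{(0)}$, and $\tilde E(\Pi_s^{(0)})^2\le(1+\bar\eta^2)^{2\ell}\le C$. For $k\ge1$,
\[
\Pi_{s_0}^{(k)}=0,\qquad \Pi_{s+1}^{(k)}=\Pi_s^{(k)}+\eta^*_{s+1}\Pi_s^{(k-1)}.
\]
Orthogonality of martingale differences and induction on $k$ give
\[
\tilde E(\Pi_s^{(k)})^2\le C(2\ell\bar\eta^2)^k=O(t^{-k\delta/2}).
\]
Fix $k\ge4L/\delta$. Then the density differs from $\sum_{j<k}\mathsf e_j(\eta^*)$ by $O(t^{-L})$ in mean.

Under $\tilde P$, the variables $X_s/\sqrt t$, $s_0\le s\le t$, have uniformly bounded moments, because the increments after $s_0$ are centered and i.i.d. Hence $\eta=\eta^*$ w.o.p. Both $\sum_{j<k}\mathsf e_j(\eta^*)$ and $\Psi=\sum_{j<k}\mathsf e_j(\eta)$ have second moments $O(t^C)$. By Cauchy--Schwarz, their difference is negligible in mean. We conclude that
\[
\|P(S_t\in\cdot\,)-\tilde E[\Psi;S_t\in\cdot\,]\|_{TV}=O(t^{1-L}).
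\]

Write each $X_s$ in $\Psi$ as $X_{s_0}$ plus a sum of increments, and multiply out. Since $\pi$ is a polynomial and $k$ is fixed, this gives $O(t^C)$ terms, each of mean absolute value $O(t^C)$. Each term depends on the first $s_0$ patients and on at most $C$ of the last $2\ell$. For each term, choose $\ell$ of the last $2\ell$ patients on whom it does not depend. Under $\tilde P$, their contribution to $S_t$ has law $\nu^{*\ell}$ and is independent of all the other patients. The signed measure defined by the term therefore has the convolution factor $\nu^{*\ell}$. The other factor has total variation at most the mean absolute value of the term. Summing these other factors gives $\varrho_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu$ be the law of an increment of $S_t$ when $A\sim\rho$. Frequencies $\lambda$ range over $[-\pi,\pi]$ in the integer coordinates and over $\mathbb R$ in the others. We need two facts about $\nu$.

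First,
\begin{equation}\label{nu}
|\hat\nu(\lambda)|\le\exp\{-c\min(|\lambda|^2,1)\}.
\end{equation}
Near zero this holds because the covariance is positive definite. If $|\hat\nu(\lambda)|=1$, the characteristic function of each outcome has modulus one at the corresponding frequency. All outcome frequencies then vanish, and hence so do the count frequencies. At infinity, $\limsup|\hat\nu|\le1-\min_a\rho_a$ by the Riemann--Lebesgue lemma. Compactness gives \eqref{nu}.

Second, $\nu^{*2K}=c_0\nu_0+(1-c_0)\nu_1$, where $0<c_0<1$, $\nu_0$ and $\nu_1$ are probability measures, and $\hat\nu_0$ is integrable. To construct $\nu_0$, assign two patients to each arm. Set the discrete outcomes to zero, and make each continuous outcome uniform on an interval where its density is bounded below.

Fix an integer $L>\max(b+4,m+d+3)$. By Lemma \ref{low}, there is a finite expansion $F_t$ with
\[
|\varphi_t(u)-F_t(u)|\le C_1t^{2-L}(1+|u|)^{C_1}.
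\]
Choose $\delta\in(0,1/2)$ with $C_1\delta\le1$, and apply Lemma \ref{high}. For $j=\lfloor\ell/(4K)\rfloor$ we have $\nu^{*2Kj}=(1-c_0)^j\nu_1^{*j}+\nu_0*\nu_2$, where $\nu_2$ is a measure of mass at most one. The law of $S_t$ is therefore within $O(t^{1-L})$, in total variation, of
\[
\tilde\nu_t=\varrho_t*\nu_0*\nu_2*\nu^{*(\ell-2Kj)} .
\]
The Fourier transform of $\tilde\nu_t$ is bounded by $Ct^C|\hat\nu_0||\hat\nu|^{\ell/2}$. By \eqref{nu}, its absolute integral over $|\lambda|>t^{-1/2+\delta}$ is $O(t^Ce^{-ct^\delta})$. For $|\lambda|\le t^{-1/2+\delta}$, write $\lambda=J'u/\sqrt t$. There the transform equals
\[
e^{it\lambda\cdot\mu}\varphi_t(u)+O(t^{1-L})=e^{it\lambda\cdot\mu}F_t(u)+O(t^{3-L}).
\]
The integral of $|F_t|$ over the remaining $u\in\mathbb R^d$ is negligible.

Define the $P_\beta$ by requiring that $\phi_\Omega(z)\sum_\beta t^{-\beta}P_\beta(z,\log t)$ have Fourier transform $F_t$. By uniqueness of the expansion, those with $\beta<L-2$ are real and do not depend on $L$. Fourier inversion shows that the density of $\tilde\nu_t$ equals
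\[
t^{-d/2}\phi_\Omega(z_t(s))\sum_\beta t^{-\beta}P_\beta(z_t(s),\log t)+O(t^{3-L}),
\]
uniformly in $s\in\mathbb G$. The set $\{|s-t\mu|\le t\}$ has measure $O(t^d)$. Outside it, both the law of $S_t$ and the displayed expansion have negligible absolute mass. The total variation error is thus $O(t^{d+3-L})=o(t^{-m})$. Each term with $\beta>m$ has absolute integral $o(t^{-m})$ and can be dropped. This proves \eqref{expansion}. The statements on logarithms and moments follow from Lemma \ref{low}, the latter by differentiation at $u=0$.

It remains to check uniformity. The matrix $B$ and the set $\cB$ do not depend on $\theta$. The constants in Proposition \ref{moments} and in both lemmas depend on $\theta$ only through bounds on the moments of $\xi_a$, on $1/\sigma_a$, and on $g_a$ and its derivatives near the origin. These bounds are locally uniform, as are bounds on $J^{\pm1}$ and $\Omega^{\pm1}$. The two facts about $\nu$ are locally uniform too: $\nu$ is continuous in $\theta$ in total variation, and the lower bounds that define $\nu_0$ hold in a neighborhood of each $\theta$.
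\end{proof}

\begin{proof}[Proof of Proposition \ref{first}]
Put $y_a=\bar x-r_a/\rho_a$, with $\bar x$ as in the proof of Proposition \ref{moments}. The second derivative of $\frac12\log V_a$ at $\theta_a$ is $v_{2,a}/\sigma_a^2-2\kappa_a^2$. Expanding \eqref{gain} at $Z_t=z$ gives
\[
\tfrac12\log\Delta_{a,N_{t,a}}=\log\frac{\sigma_a}{t\rho_a}+\eps y_a
+\eps^2\Big\{\frac{y_a^2}2+\Big(\frac{v_{2,a}}{\sigma_a^2}-3\kappa_a^2\Big)\frac{x_a^2}{2\rho_a^2}+\frac{q_a^0}{\rho_a}\Big\}+O(\eps^3).
\]
Remove the common term $\eps\bar x+\eps^2\bar x^2/2$, multiply by $2h$, exponentiate and normalize. The result is
\[
\pi(\eps z,\eps^2)=\rho-2h\eps r+2h\eps^2Q\{q^0+q(z)\}+O(\eps^3).
\]
The coefficient of $\eps^3$ in $\Psi_1-\Psi_2$, from Step 1 above, is therefore
\[
2hi\sum_{a=1}^{K-1}u_a(Q\{q^0+q(z)\})_a+h\sum_ar_aE[(u\cdot\zeta)^2\mid A=a]-\tfrac i6E(u\cdot\zeta)^3 .
\]
For a polynomial $f$, we have $E[f(G)e^{iu\cdot G}]=\hat\phi(u)Ef(G+i\Omega u)$. Hence
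\[
\mathcal L_3\hat\phi=\Big(2hi\sum_{a=1}^{K-1}\mathfrak m_au_a-i\sum_{|\alpha|=3}\mathcal C_\alpha u^\alpha\Big)\hat\phi .
\]
Write the term of order $t^{-1/2}$ in $\varphi_t$ as $t^{-1/2}\hat\phi\sum_\alpha\hat P_\alpha u^\alpha$. The coefficients of $t^{-3/2}$ in \eqref{step} give
\[
\hat\phi\sum_\alpha(b_\alpha-1/2)\hat P_\alpha u^\alpha=\mathcal L_3\hat\phi .
\]
This determines every $\hat P_\alpha$ except those of the linear monomials in the $M$ coordinates. These vanish because $EM_t=0$. Fourier inversion gives the formula for $P_{1/2}$, and $EN_t-t\rho=ER_t\to\mathfrak m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{be}]
When $A\sim\rho$, the increments of $R_t$ and of $Q(\kappa_a\cdot M_{t,a})_a$ have covariances $\Lambda+\Xi$ and $\Xi$, and cross-covariance $-\Xi$. By the definition of $\Omega$, the limiting covariance of $-2hR_t/\sqrt t$ is $\Omega_p$, and that of $(N_t-t\rho)/\sqrt t$ is
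\[
\frac{\Lambda+\Xi}{1+4h}-\frac{2\Xi}{1+2h}+\Xi=\Omega_N .
\]
Both are nondegenerate on the hyperplane of vectors with sum zero, where we now work.

Round the integer coordinates of $t\mu+\sqrt tJ^{-1}G$. The resulting law is within $O(\eps)$ in total variation of the density $t^{-d/2}\phi_\Omega(z_t(s))$. Theorem \ref{main} with $m=1/2$ therefore yields a coupling with $|Z_t-G|\le C\eps$ outside an event of probability $O(\eps)$. Taylor's formula then gives, outside an event of the same order,
\[
|\sqrt t(p_t-\rho)+2h\,r(G)|\le C\eps(1+|G|^2).
\]
It remains to bound the probability that $-2h\,r(G)$ lies within this distance of $\partial D$. A nondegenerate normal law gives mass at most $Cy$ to the $y$-neighborhood of the boundary of any convex set \cite[Section 3]{br}. On the shell $k\le|z|<k+1$, the density of $G$ is at most $Ce^{-ck^2}$ times that of $2G$. The probability is thus at most $C\eps\sum_k(k+2)^2e^{-ck^2}=O(\eps)$. The proof for $\hat p_t$ is the same.

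By Chebyshev's inequality, the integer valued variable $N_{t,1}$ has an atom of mass at least $c\eps$. This proves optimality for $\hat p_t$. In the two-arm normal model, $p_t$ is a function of $N_{t,1}$, so it also has such an atom.
\end{proof}

\begin{proof}[Proof of Corollary \ref{smooth}]
We combine the change of variables of Bhattacharya and Ghosh \cite{bg} with Poisson summation. Replace the law of $S_t$ by the density in \eqref{expansion}. Write $y=(s-t\mu)/\sqrt t=(y',y_d)$, with the specified continuous coordinate last. The region $|y|>\log t$ has negligible absolute mass.

On the remaining region, the implicit function theorem gives $y_d=\eps^{-1}F(\eps y',\eps W_t,\eps^2)$, where $F$ is smooth and $F(0)=0$. Change variables from $y_d$ to $W_t$, and expand the density and the Jacobian in $\eps$. The Gaussian exponent differs from its value at $\eps=0$ by $O(\eps\log^3t)$. A Taylor remainder of order $k$ is therefore bounded by $C\eps^k(\log t)^C$ times a Gaussian density, and we take $k>2m$. The image region contains a ball of radius $c\log t$, so the resulting terms may be extended to all values of $(y',W_t)$ with negligible error.

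Each term is $t^{-\beta}$, with $\beta\in\cB$, times a polynomial in $(y',W_t,\log t)$, times a fixed nondegenerate Gaussian density. No logarithm has been introduced before order $b$. We integrate the continuous coordinates of $y'$ and sum over the others, which lie on translated lattices of mesh $\eps$. By Poisson summation, these Riemann sums equal the corresponding integrals up to an error whose integral in $W_t$ is $O(e^{-ct})$. Gaussian integration gives the stated form. All the bounds are locally uniform in $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $H(n)=\sum_{j=1}^{n-1}\{j(j+1)\}^h$. By \eqref{gain}, the process
\[
\sigma_1^{-2h}H(N_{t,1}+2)-\sigma_0^{-2h}H(N_{t,0}+1)
\]
rises by $\Delta_{1,N_{t,1}}^{-h}$ with probability $p_{t,1}$ and falls by $\Delta_{0,N_{t,0}}^{-h}$ otherwise. By \eqref{rule}, it is a martingale. Its mean is $2^h\sigma_1^{-2h}$.

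(i) By the Euler--Maclaurin formula, $H(n)$ is a finite combination of positive powers $n^{2h+1-j}$ with $j$ an integer, plus a constant, plus $o(1)$. The constants cancel in the martingale, since $\sigma_0=\sigma_1$. Expand the powers around $t\rho_a$. The terms in $t^{2h+1}$ cancel, and Proposition \ref{moments}(i) gives
\[
2^h\sigma_1^{-2h}=t^b\sum_{j\ge0}t^{-j/2}Ef_j(Z_t)+o(1)
\]
for finitely many polynomials $f_j$. If $P_b=0$, each $Ef_j(Z_t)$ is a polynomial in $t^{-1/2}$ plus $o(t^{-b})$. The right side is then a combination of powers $t^{b-j/2}$, plus $o(1)$. None of these exponents is zero, so it cannot tend to a finite nonzero limit. Hence $P_b\ne0$.

(ii) Now $b=3/2$ and $H(n)=n^2/2-\frac18\log n+O(1)$. The same calculation gives
\[
t^{3/2}\sum_{j\ge0}t^{-j/2}Ef_j(Z_t)=\tfrac18(\sigma_1^{-1}-\sigma_0^{-1})\log t+O(1).
\]
If $P_b$ were free of $\log t$, the left side would be a polynomial in $\sqrt t$ plus $o(1)$, which is impossible.
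\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
With $v=\theta_1/\theta_0$ and $\lambda=2h/(2h+1)$,
\[
w=(v-1)\{(1+v^\lambda)(1+v^{2-\lambda})\}^{-1/2}.
\]
For $v>1$ we have $d\log w/d\log v>v/(v-1)-1>0$. Also, $w$ changes sign under $v\mapsto1/v$ and has derivative $1/2$ at $v=1$. Its gradient therefore never vanishes, and $|w|$ is comparable to $|\theta_1-\theta_0|$ on compact sets.

Apply Corollary \ref{smooth} with $m=1<b$ to $W_t=\sqrt t\{w(\hat\theta_t)-w(\theta)\}$. With $y=\sqrt t\,w(\theta)-z_*$, the power is
\begin{equation}\label{pow}
P(W_t>-y)=\Phi(y/\tau)+\eps\,\mathcal A_\theta(y)\phi(y/\tau)+O(t^{-1}),
\end{equation}
where $\tau^2=\sum_a(\partial_aw)^2\theta_a^2/\rho_a$ and $\mathcal A_\theta$ is a polynomial. The function $\tau$ is smooth and symmetric in $(\theta_0,\theta_1)$, and equals one on the diagonal. Hence $\tau=1+O(w^2)$.

Expand $W_t=w_1(Z_t)+\eps w_2(Z_t)+\cdots$, where $w_1$ is linear in the $M$ coordinates and $w_2$ is a quadratic form. For smooth compactly supported $f$, the coefficient of $\eps$ in $Ef(W_t)$ is
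\[
E\big[f(w_1(G))P_{1/2}(G)+f'(w_1(G))w_2(G)\big].
\]
The priors enter $P_{1/2}$ only through $\mathfrak m$. That part contributes zero, because $w_1$ does not involve $r$. Thus $\mathcal A_\theta$ does not depend on the priors, and its coefficients are smooth in $\theta$.

The last display vanishes for even $f$, since $P_{1/2}$ is odd. If $\theta_0=\theta_1$, we may compute it with equal priors. Then $W_t$ is symmetric, so the display also vanishes for odd $f$. Hence $\mathcal A_\theta=0$ on the diagonal, and its coefficients are $O(|w|)$. Since $|w|\le\eps(|y|+|z_*|)$, the right side of \eqref{pow} differs from $\Phi(y)$ by at most $Ct^{-1}(1+|y|)^Ce^{-cy^2}+O(t^{-1})=O(t^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{laplace}]
We drop the arm index, write $\theta^*$ for the true value, and put $l=\log f_\theta(Y)$. The gain is the predictive variance of the next posterior mean. For a posterior $\Pi$, it equals
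\[
\Delta[\Pi]=\int\frac{\Cov_\Pi(\theta,f_\theta(y))^2}{E_\Pi f_\theta(y)}\,dy .
\]
By (i), this functional is Lipschitz in total variation. By Cauchy--Schwarz and (iii),
\[
\Delta[\Pi]\ge c\Cov_\Pi(\theta,E_\theta\psi)^2\ge c\Var_\Pi(\theta)^2 .
\]
After $n$ outcomes, the log posterior density is $C(n+1)$-Lipschitz. The density is therefore at most $C(n+1)$, and the variance is at least $c(n+1)^{-2}$. This proves (A).

Let $\ell_n(\theta)$ be the average log likelihood and $\ell(\theta)$ its expectation. Pinsker's inequality and (iii) give $\ell(\theta)-\ell(\theta^*)\le-c(\theta-\theta^*)^2$. Put $k=4L+12$, and let $\xi$ consist of the first $k$ derivatives of $l$ at $\theta^*$, centered. Define
\[
\ell^x(\theta)=\ell(\theta)+\sum_{j=1}^kx_j(\theta-\theta^*)^j/j!,
\]
and let $\Pi_{x,n}$ be proportional to $e^{n\ell^x}$ times the prior.

By Hoeffding's inequality and a grid argument, w.o.p.\ $\sup_\Theta|\ell_n'-\ell'|\le n^{-1/3}$ and $|\bar\xi_n|\le n^{-1/3}$. On this event, both the posterior and $\Pi_{\bar\xi_n,n}$ give mass $O(e^{-c\sqrt n})$ to $\{|\theta-\theta^*|>n^{-1/4}\}$. On the complement of that set, their log densities differ by a constant plus $O(n^{1-(k+1)/4})$. Hence, w.o.p.,
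\[
n^2\Delta_n=n^2\Delta[\Pi_{\bar\xi_n,n}]+O(n^{-L-1/4}).
\]

For small $x$, the function $\ell^x$ has a unique maximum $\theta(x)$. It is interior, nondegenerate and smooth in $x$. Laplace's method, used as in \cite{johnson}, expands the mean of a smooth function $F$ under $\Pi_{x,n}$ to any order in powers of $1/n$. The leading term is $F(\theta(x))$. Each coefficient is a linear combination of derivatives of $F$ at $\theta(x)$, with weights that are smooth in $x$. The remainder is uniform in small $x$, and in $F$ with uniformly bounded derivatives of each order. In particular, $n\Cov(\theta,F)$ has such an expansion, with leading term $-F'(\theta(x))/(\ell^x)''(\theta(x))$.

Take $F=f_\theta(y)$ and integrate over $y$. We obtain $n^2\Delta[\Pi_{x,n}]=g(x,1/n)+O(n^{-L-1})$, where $g$ is smooth and
\[
g(x,0)=I(\theta(x))\big/\{(\ell^x)''(\theta(x))\}^2 .
\]
This proves (B$_L$) with $\sigma^2=1/I$.

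Finally, $\theta(x)=\theta^*+x_1/I+O(|x|^2)$, and $I'=-\ell'''-E(\ddot l\,\dot l)$ at $\theta^*$. Differentiating $\frac12\log g$ gives
\[
\kappa\cdot\xi=\frac{I'+2\ell'''}{2I^2}\,\dot l+\frac{\ddot l+I}{I}
=-\frac{I'}{2I^2}\,\dot l+\frac1I\Big\{\ddot l+I-\frac{E(\ddot l\,\dot l)}{I}\,\dot l\Big\}.
\]
The two terms on the right are uncorrelated. The first has variance $I'^2/(4I^3)$. The variance of the second is, by definition, the squared statistical curvature.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Fix $m$ and an integer $L>\max(b+4,m+K+2)$, and construct $Z_t$ from the vectors $\xi_a$ in (B$_L$). The standardized counts are a linear image of $Z_t$. Lemma \ref{low}, which does not require $\Omega$ to be invertible, therefore expands their characteristic function. The covariance calculation in the proof of Corollary \ref{be} applies unchanged. It shows that the Gaussian factor has the stated covariance, which is positive definite.

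Apply Lemma \ref{high} to $S_t=(N_{t,1},\dots,N_{t,K-1})$. Here $\nu$ is the law of one multinomial trial, so \eqref{nu} holds. The frequency domain is compact, so integrability is automatic. The inversion in the proof of Theorem \ref{main} now applies with $d=K-1$, and gives an error $O(t^{K+2-L})=o(t^{-m})$. This exponent does not involve the dimension of $\xi_a$, which may grow with $L$. The polynomials do not depend on $L$, because the expansion of the characteristic function of the counts is unique.

The last assertion follows from Proposition \ref{moments}(ii) and the convergence in law of $Z_t$ to $G$.
\end{proof}

\end{document}
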